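\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,graphicx,xcolor}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{Fact}{Fact}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Octil}{\tilde{\mathcal{O}}}
\newcommand{\Thtil}{\tilde{\Theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gray}[1]{\textcolor{gray}{#1}}

\begin{document}

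\title{Directional Testing for Safe Linear Bandits\\ with Linked Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a safe linear bandit with linked convex constraints, every action $x_t\in\Rb^d$ must satisfy $Ax_t\in\Gc$, where the convex set $\Gc\subseteq\Rb^n$ is known and the matrix $A$ is seen only through noise.
We determine the minimax regret for \emph{every} convex $\Gc$, up to logarithmic factors, when the action set has finitely many directions.
It is governed by the difficulty of testing whether a Gaussian mean lies in $\Gc$, which can be polynomially smaller than the difficulty of estimating that mean.
For arbitrary star-convex action sets, we give an explicit geometric bound and prove that it is tight for a small perturbation of any given $\Gc$.
In particular, the worst-case regret is $\Thtil(\sqrt{d(d+n)T})$.
Finally, we show that Gaussian noise is essentially the hardest noise for every test about a mean.
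A test with error $\delta$ from $N$ Gaussian samples can be converted into a test with error $17\delta$ from $(1+\lambda)N+O_\lambda(n+\log(1/\delta))$ samples under any martingale noise with no larger covariance.
This extends the regret bounds to unknown, dependent and heavy-tailed noise.
\end{abstract}

\section{Introduction}

In a stochastic linear bandit \citep{dani,abbasi}, a learner repeatedly picks a vector and is paid a noisy linear function of it.
In the safe version of the problem, each of these vectors must also satisfy a constraint that can only be learned by acting \citep{amani,moradipari,pacchiano}.
Most of the theory concerns linear inequalities.
The limits on a physical system, however, are often joint limits on many outputs, such as a bound on their total power.

To model such limits, \citet{source} introduced \emph{linked convex constraints}.
Here an action $x\in\Rb^d$ produces an output $Ax\in\Rb^n$, which is observed with noise and must lie in a convex set $\Gc$.
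If $\Gc$ contains the ball of radius $r$, their algorithm ROFUL has regret $\Octil(d\sqrt{nT}/r)$ over $T$ rounds.
Their algorithm Safe-PE has regret $\Octil(n\sqrt{dT}/r^2)$ when the actions lie along finitely many directions.
These bounds do not distinguish a ball from a cone, and they come with no lower bounds.
This leaves open what a given constraint set really costs.

Our starting point is their observation that a safe linear bandit is a problem of choosing directions.
Along a direction, the learner needs one number, namely how far she may go.
She does not need the $n$ coordinates of the output.
We therefore replace confidence regions by hypothesis tests, and show that the resulting algorithm is optimal for every $\Gc$.
For a Euclidean ball, it learns to act safely and almost optimally in far fewer than $n$ rounds, before a single output can be estimated.

\begin{table}[t]
\centering
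\resizebox{\textwidth}{!}{
\begin{tabular}{lllll}\toprule
Constraint set & Action set & Earlier bound & Minimax regret & \\ \midrule
Any convex $\Gc$ & finite star-convex & \gray{$n\sqrt{dT}/r^2$} & $\sqrt{dT}+\max_{N\le T/d}dN\eps(N)$ & Corollary \ref{cor:minimax}\\
Euclidean ball & finite star-convex & \gray{$n\sqrt{dT}$} & $\sqrt{dT}+d\sqrt n$ & Theorem \ref{thm:examples}\\
$\ell_p$ cone, $p$ even & finite star-convex & \gray{$n\sqrt{dT}$} & $n^{1/(2p)}\sqrt{dT}$ & Theorem \ref{thm:examples}\\
$\ell_p$ cone, other $p>2$ & finite star-convex & \gray{$n\sqrt{dT}$} & $n^{1/p}\sqrt{dT}$ & Theorem \ref{thm:examples}\\ \midrule
Worst case near $\Gc$ & any star-convex & \gray{$d\sqrt{nT}/r$} & $d\sqrt T/r+T\omega(T/d)$ & Theorem \ref{thm:geom}\\
Worst case & any star-convex & \gray{$d\sqrt{nT}/r$} & $\sqrt{d(d+n)T}/r$ & Corollary \ref{cor:worst}\\ \bottomrule
\end{tabular}}
\caption{Regret under standard Gaussian noise, up to logarithmic factors and for large enough $T$. Upper bounds of \citet{source} are in \gray{gray}. The testing radius $\eps$ and the Gaussian excess $\omega$ are given in Definitions \ref{def:radius} and \ref{def:excess}.}
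\label{tbl}
\end{table}

\paragraph{Contributions}
Table \ref{tbl} lists the rates that we obtain.
\begin{itemize}
\item We give an algorithm, DTE, and a lower bound that together determine the minimax regret on finite star-convex action sets for every convex $\Gc$. The logarithmic gap between them does not depend on $n$. (Section \ref{sec:general})
\item We evaluate this rate for balls and norm cones. For the $\ell_p$ cone, the exponent of $n$ is halved when $p$ is an even integer. (Section \ref{sec:compare})
\item For arbitrary star-convex action sets, we bound the regret by an explicit geometric quantity. Every convex set has a convex neighbor for which this bound is tight in all parameters. (Section \ref{sec:geom})
\item We prove that any test between two arbitrary sets of Gaussian means transfers to martingale noise with bounded covariance, with the same leading constant in the sample size. (Section \ref{sec:noise})
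\end{itemize}

\paragraph{Related Work}
Safe linear bandits were studied by \citet{amani}, \citet{moradipari} and \citet{pacchiano}, and with several linear constraints by \citet{polytopes} and \citet{colts}.
\citet{sharpness} considered general constraint sets for a linear response, and \citet{source} obtained $\sqrt T$ regret for convex ones.
DTE follows their Safe-PE in eliminating directions while enlarging a safe scaling for each of them.
\citet{sridharan} treat general constraint classes through regression and the eluder dimension.
Lower bounds that turn a safety requirement into a test between two instances appear in \citet{pacchiano} and \citet{saligrama}.
Ours needs composite hypotheses, since no single pair of instances detects the dependence on $n$.

Minimax testing of Gaussian means is a classical subject \citep{ingster}, and \citet{blanchard} studied convex null hypotheses.
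The special role of even $p$ in the estimation of $L_p$ norms was discovered by \citet{lns}; see also \citet{cailow}.
The proof of Theorem \ref{thm:examples} uses their methods.

Gaussian-like accuracy under a covariance bound is known for estimating a mean \citep{catoni,lugosi}.
\citet{minsker} obtains the sharp one-dimensional constant with U-statistics of growing order, and \citet{koltchinskii} estimate smooth functionals by Taylor expansion and sample splitting.
We also use U-statistics \citep{hoeffding}.
We are not aware of an earlier result that transfers an arbitrary Gaussian test.

\section{Preliminaries}

\paragraph{Notation}
We write $\Bb$ for the Euclidean unit ball, $e_i$ for the standard basis vectors, and $Z$ for a standard Gaussian vector in $\Rb^n$.
The norm $\|\cdot\|$ is Euclidean for vectors and Hilbert--Schmidt for tensors.
The letters $c,C$ denote positive universal constants that may change from line to line.
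The symbols $\Octil$ and $\Thtil$ hide powers of the logarithms of $T$, $n$, $S/r$ and $1/\delta$, and of $k$ when the action set has $k$ directions.

\paragraph{Problem Setup}
In each round $t\le T$, the learner plays $x_t\in\Xc\subseteq\Rb^d$ and observes
\[
y_t=\theta^\top x_t+\xi_t,\qquad z_t=Ax_t+\eta_t .
\]
The instance $(\theta,A)\in\Rb^d\times\Rb^{n\times d}$ is unknown.
An action $x$ is \emph{safe} if $Ax\in\Gc$.
The regret is $R_T=\sum_{t\le T}\theta^\top(x_*-x_t)$, where $x_*$ is a best safe action.
We take $T\ge\max\{d,2\}$.

\begin{assumption}\label{ass:sets}
The set $\Xc$ is compact and star-convex about the origin.
The set $\Gc$ is closed and convex.
For known $0<r\le S$, we have $r\Bb\subseteq\Gc$, and $|\theta^\top x|\le1$ and $\|Ax\|\le S$ for all $x\in\Xc$.
\end{assumption}

\begin{assumption}\label{ass:gauss}
The noise vector $(\xi_t,\eta_t)$ is standard Gaussian in $\Rb^{1+n}$ and independent of $x_t$ and the past.
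\end{assumption}

We remove Assumption \ref{ass:gauss} in Section \ref{sec:noise}.
The gauge of $\Gc$ is $F(z)=\inf\{s>0:z\in s\Gc\}$.
It is sublinear and $(1/r)$-Lipschitz.
We say that $\Xc$ is \emph{finite star-convex with $k$ directions} if $\Xc=\bigcup_{i=1}^k\{\alpha u_i:0\le\alpha\le1\}$.

An algorithm is \emph{$\delta$-safe} if, on every instance, all of its actions are safe with probability at least $1-\delta$.
Fix $\delta\le1/10$.
Under Assumptions \ref{ass:sets} and \ref{ass:gauss}, the minimax regret is
\[
R^*_k(\Gc)=\sup_{\Xc}\ \inf_{\delta\text{-safe algorithms}}\ \sup_{\theta,A}\ \Eb R_T,
\]
where $\Xc\subseteq\Rb^d$ has at most $k$ directions.
We write $R^*_\infty(\Gc)$ when $\Xc$ ranges over all compact star-convex sets.

\begin{remark}
\citet{source} bound the rows of $A$, whereas we bound $\|Ax\|$. Under Assumption \ref{ass:gauss}, the constant $S$ enters our explicit upper bounds only through logarithms.
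They also allow the coordinates of $\eta_t$ to be arbitrarily correlated, so that its covariance may have an eigenvalue of order $n$.
Our comparisons with their bounds concern uncorrelated coordinates.
\end{remark}

\paragraph{Technical Approach}
The learner does not have to classify outputs that are very close to the boundary of $\Gc$.
It is enough to recognize safe outputs, and to reject those that remain unsafe after a small contraction.
The following definition measures how small this contraction can be after $N$ samples.
A \emph{test} is a measurable function $\psi$ with values in $[0,1]$, read as the probability of accepting.

\begin{definition}[Testing radius]\label{def:radius}
Let $\eps(N,\gamma)=\eps_\Gc(N,\gamma)$ be the infimum of all $\eps\in(0,1]$ for which some test $\psi$ satisfies, for all $\|\mu\|\le S$,
\[
\Eb\psi(\mu+Z/\sqrt N)\ \begin{cases}\ge1-\gamma&\text{if }\mu\in\Gc,\\ \le\gamma&\text{if }(1-\eps)\mu\notin\Gc.\end{cases}
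\]
The \emph{testing cost} is $\Cc_\gamma(d,T)=\max dN\eps(N,\gamma)$, where the maximum is over integers $1\le N\le T/d$.
We omit $\gamma$ when $\gamma=1/3$.
\end{definition}

A test that works for $\eps$ also works for all larger values, and $\eps=1$ is always possible.
Since noise can be added to an observation, $\eps(N,\gamma)$ is nonincreasing in $N$.

\section{Directional Testing Algorithm}

We now describe \emph{Directional Testing and Elimination} (DTE, Algorithm \ref{alg}).
Its general and problem-dependent guarantees are in Sections \ref{sec:general} and \ref{sec:dep}, and Section \ref{sec:compare} compares it with earlier algorithms.

\paragraph{Directions}
If $\Xc$ is finite star-convex, DTE uses its directions $u_1,\dots,u_k$.
Otherwise, with $\nu=r/S$, it uses a $(\nu/T)$-net $u_1,\dots,u_k\in\Xc$ of $\Xc$ in the norm whose unit ball is the convex hull of $\Xc\cup-\Xc$.
Such a net exists with $k\le(3T/\nu)^d$.
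In both cases we add $u_0=0$.

\paragraph{Simulated Observations}
DTE keeps a set $\Ic$ of surviving directions and a safe scaling $\alpha_i$ for each of them.
A few safe actions are enough to sample all of these directions at once.
This follows from a known fact on volumetric spanners \citep{hazan,bhaskara}, whose short proof is in Appendix \ref{apx:upper}.

\begin{lemma}\label{lem:spanner}
If a finite set $K$ spans a space of dimension $q\ge1$, then there are $s_1,\dots,s_{2q}\in K$ such that each $x\in K$ equals $\sum_lw_ls_l$ for some $w$ with $\|w\|\le1$.
\end{lemma}

Apply the lemma to $K=\{\alpha_iu_i:i\in\Ic\}$, taking $q=1$ and $s_1=s_2=0$ if $K=\{0\}$.
A \emph{block} consists of $8q$ rounds in which each $s_l$ is played four times.
For $i\in\Ic$ and $0\le\alpha\le2\alpha_i$, we can write $\alpha u_i=\sum_tc_tx_t$ over the rounds of a block, with $\sum_tc_t^2\le1$.
Thus $\sum_tc_tz_t$ is an unbiased observation of $\alpha Au_i$ with covariance at most $I$, even if $\alpha u_i$ is unsafe.
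Under Assumption \ref{ass:gauss}, we add independent Gaussian noise to make this covariance exactly $I$.
Likewise, $\sum_tc_ty_t$ is an unbiased observation of $\alpha\theta^\top u_i$ with variance at most one.
We call these \emph{simulated observations}.

\paragraph{Parameters}
Let $Q=\{(1-1/T)^l:l=0,1,\dots\}\cap[\nu/2,1]$ and
\begin{gather*}
H=\lfloor\log_{3/2}(1/\nu)\rfloor+2,\qquad
\gamma=\frac{\delta}{17T(k+1)(|Q|+1)},\qquad L=\log(2/\gamma),\\
\eps_j=\min\{1,\eps(2^j,\gamma)+1/T\},\qquad b_j=6\sqrt{L/2^j}.
\end{gather*}
Let $\psi_j$ be a test as in Definition \ref{def:radius}, with parameters $2^j$, $\gamma$ and $\eps_j$.

\begin{algorithm2e}[t]
\caption{Directional Testing and Elimination (DTE)}\label{alg}
\DontPrintSemicolon
Set $\Ic=\{0,\dots,k\}$ and $\alpha_i=\nu$ for all $i$. Stop after $T$ rounds.\;
\For{phase $j=0,1,2,\dots$}{
 \For{stage $1,\dots,H$}{
  Compute a spanner of $\{\alpha_iu_i:i\in\Ic\}$ and play $2^j$ blocks.\;
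  For each $i\in\Ic$, let $\hat v_i$ be the average of the simulated observations of $\alpha_i\theta^\top u_i$.\;
  For each $i\in\Ic$ and $\alpha\in Q$ with $\alpha\le2\alpha_i$, apply $\psi_j$ to the average of the simulated observations of $\alpha Au_i$.\;
  For each accepted pair $(i,\alpha)$, set $\alpha_i\leftarrow\max\{\alpha_i,(1-\eps_j)\alpha\}$.\;
 }
 If $\eps_j\le1/8$, remove from $\Ic$ each $i$ with $\hat v_i<\max_{i'\in\Ic}\hat v_{i'}-4\eps_j-2b_j$.\;
}
\end{algorithm2e}

\subsection{General Analysis}\label{sec:general}

The regret of DTE is the usual cost of learning the reward plus the testing cost.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:sets} and \ref{ass:gauss} hold.
With probability at least $1-\delta$, every action of DTE is safe and
\[
R_T\le CB_T,\qquad\text{where}\quad B_T=H\log(T)\big(\sqrt{dTL}+\Cc_\gamma(d,T)\big).
\]
\end{theorem}

No safe algorithm can avoid the testing cost, whatever the set $\Gc$ is.

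\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:sets} and \ref{ass:gauss} hold, and let $\Xc$ have the $d$ directions $e_1,\dots,e_d$.
Then every $\delta$-safe algorithm has $\sup_{\theta,A}\Eb R_T\ge\Cc(d,T)/200$.
\end{theorem}

A majority vote relates the two confidence levels, which gives the characterization.

\begin{corollary}\label{cor:minimax}
For every $\Gc$ as in Assumption \ref{ass:sets} and all $2\le d\le k$,
\[
R^*_k(\Gc)=\Thtil\Big(\sqrt{dT}+\max_{1\le N\le T/d}dN\eps_\Gc(N)\Big).
\]
The hidden factors depend only on $T$, $k$, $S/r$ and $\delta$.
The same expression determines $R^*_\infty(\Gc)$ within a factor $\Octil(d)$.
\end{corollary}

\begin{remark}
For finite star-convex action sets, these three results hold for every closed $\Gc\supseteq r\Bb$ that is star-convex about the origin. Their proofs use convexity only to pass to a net.
\end{remark}

\subsection{Problem-dependent Analysis}\label{sec:dep}

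Let $\zeta_i=\max\{\alpha\in[0,1]:\alpha Au_i\in\Gc\}$ be the largest safe scaling of direction $i$, and let $v_i=\zeta_i\theta^\top u_i$ be its value.
Let $\Delta$ be the gap between the two largest of $v_0,\dots,v_k$.
Once this gap is resolved, the dimension $d$ no longer matters.

\begin{corollary}\label{cor:dep}
Let $\Xc$ be finite star-convex.
Suppose that $16(\eps_j+b_j)<\Delta$ for some $j$, and put $T_\Delta=d2^j$.
On the event of Theorem \ref{thm:upper},
\[
R_T\le CH\log(T)\big(\sqrt{dT_\Delta L}+\Cc_\gamma(d,T_\Delta)+\sqrt{TL}+\Cc_\gamma(1,T)\big).
\]
\end{corollary}

For one linear constraint $a^\top x\le b$ with $b\le1$, we have $\eps(N,\gamma)\le3\sqrt{L/N}/b$ by \eqref{eq:plugin} below.
The regret is then $\Octil(d/(b^2\Delta)+\sqrt T/b)$.
Unlike the problem-dependent algorithm of \citet{source}, DTE is not told $\Delta$.

\subsection{Comparison with Existing Algorithms}\label{sec:compare}

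ROFUL and Safe-PE certify an action by placing a whole confidence box for its output inside $\Gc$.
After $N$ samples, the corners of this box are at distance at least $\sqrt{n/N}$ from its center.
A test can work with a much smaller margin.
Consider the $\ell_p$ cone
\[
\Kc_p=\{z\in\Rb^n:z_1+\|(z_2,\dots,z_n)\|_p\le1\},
\]
which for $p=2$ is a second-order cone constraint.

\begin{theorem}\label{thm:examples}
Let $S\ge2$, $n\ge2$ and $2\le d\le k$.
Then
\[
R_k^*(\Bb)=\Thtil\big(\min\{T,\sqrt{dT}+d\sqrt n\}\big).
\]
For fixed $p\in[2,\infty)$ and $T\ge dn$, with hidden factors depending on $p$,
\[
R^*_k(\Kc_p)=\begin{cases}\Thtil\big(n^{1/(2p)}\sqrt{dT}\big)&\text{if $p$ is an even integer},\\ \Thtil\big(n^{1/p}\sqrt{dT}\big)&\text{otherwise}.\end{cases}
\]
\end{theorem}

For the ball, the leading term does not depend on $n$.
For the cones, the exponent of $n$ jumps at every even $p$.
The minimax regret is therefore sensitive to very small changes in $\Gc$, which explains why Corollary \ref{cor:minimax} is stated in terms of tests.
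The next section identifies the rate that is stable under such changes.

\section{Geometry of the Constraint Set}\label{sec:geom}

\begin{definition}[Gaussian excess]\label{def:excess}
Let $\omega(N)=\sup_{\mu\in\Gc}\Eb\big(F(\mu+Z/\sqrt N)-1\big)_+$.
\end{definition}

The excess measures how far noise pushes a point of $\Gc$ out of $\Gc$.
It is large at corners and small along a smooth boundary.
Sublinearity of $F$ gives
\begin{equation}\label{eq:width}
\omega(N)\le\frac{\Eb F(Z)}{\sqrt N}\le\frac1r\sqrt{\frac nN}.
\end{equation}
Write $\omega_T=\min\{1,\omega(\lfloor T/d\rfloor)\}$.
We call a closed convex set $\Gc'$ a \emph{neighbor} of $\Gc$ if $(1-\omega_T/2)\Gc\subseteq\Gc'\subseteq\Gc$.
Passing to a neighbor changes the optimal reward by at most $\omega_T/2$, and $\Gc$ is its own neighbor.

\begin{theorem}\label{thm:geom}
Let $r\le1$.
\begin{enumerate}
\item[(a)] Every neighbor $\Gc'$ of $\Gc$ has $R^*_\infty(\Gc')=\Octil(d\sqrt T/r+T\omega_T)$.
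\item[(b)] Suppose that $\Gc\subseteq S\Bb$, that $r$ is the largest radius with $r\Bb\subseteq\Gc$, and that $S\ge2r$, $d\ge2$ and $T\ge d^2/r^2$. Then some neighbor $\Gc'$ has
\[
R^*_\infty(\Gc')\ge c\Big(\frac{d\sqrt T}r+\frac{T\omega_T}{1+\log n}\Big).
\]
\end{enumerate}
\end{theorem}

The condition $\Gc\subseteq S\Bb$ is no restriction, since intersecting $\Gc$ with $S\Bb$ does not change the bandit problem.
In part (b), the learner knows $\Gc'$.

\begin{corollary}\label{cor:worst}
Let $r\le1$, $S\ge2r$, $d,n\ge2$ and $T\ge d(d+n)/r^2$.
Then $R^*_\infty(\Gc)=\Octil(\sqrt{d(d+n)T}/r)$ for every closed convex $\Gc\supseteq r\Bb$.
This rate is attained, up to logarithmic factors, by a convex set containing $(r/2)\Bb$.
\end{corollary}

\paragraph{Analysis Techniques}
A large excess means that the almost supporting directions at some boundary point have large Gaussian width.
From these directions we build many points of $\Gc$, each of which can be cut off from all the others by a shallow half-space.
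The points are chosen to have a subgaussian distribution, which keeps them all close to the boundary.
We then cut off a random half of them.
There are too many points for the noisy observations to reveal which one was drawn, so the learner cannot tell whether it was cut off.

\section{Extension to Arbitrary Noise}\label{sec:noise}

The tests behind Theorem \ref{thm:examples} cancel the bias caused by the noise, and they use its exact law to do so.
One might expect the improved rates to disappear when this law is unknown.
We show that they do not.

\paragraph{Problem Description}
Call an adapted sequence $(\eta_t)$ \emph{admissible} if, given the past, $\eta_t$ has mean zero and covariance at most $I$.
No other moment is assumed.

\begin{assumption}\label{ass:any}
The sequences $(\xi_t)$ and $(\eta_t)$ are each admissible, where the past includes the current action $x_t$.
\end{assumption}

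The following theorem applies to all tests about a mean.

\begin{theorem}\label{thm:transfer}
Let $K_0,K_1\subseteq\Rb^n$ be arbitrary sets of vectors with norm at most $S\in(0,\infty]$, and let $0<\gamma<1/2$.
Suppose that $\Eb\psi(\mu+Z/\sqrt N)$ is at least $1-\gamma$ on $K_0$ and at most $\gamma$ on $K_1$, for some test $\psi$.
Then for every $\lambda\in(0,1]$ there is a test that uses at most
\[
(1+\lambda)N+C\lambda^{-3}\big(\min\{n,NS^2\}+\log(1/\gamma)\big)
\]
observations $X_t=\mu+\eta_t$ and errs with probability at most $17\gamma$, for every $\mu\in K_0\cup K_1$ and every admissible noise sequence.
\end{theorem}

\paragraph{Analysis Techniques}
We truncate the Taylor series of the acceptance probability $\mu\mapsto\Eb\psi(\mu+Z/\sqrt N)$ and estimate the resulting polynomial without bias.
Parseval's identity expresses the second moment of $\psi$ through the derivatives of the acceptance probability.
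Under any admissible noise, the second moment of our estimate is bounded by almost the same expression.
A test with error $\gamma$ is within $\sqrt\gamma$ of a constant in $L^2$, so Chebyshev's inequality preserves even an exponentially small error probability.

\begin{corollary}\label{cor:any}
Let Assumptions \ref{ass:sets} and \ref{ass:any} hold.
There is a version of DTE that, with probability at least $1-\delta$, plays only safe actions and has
\[
R_T\le C\min\big\{(1+S^2)B_T,\ B_T+dnH\log T\big\}.
\]
\end{corollary}

Gaussian noise is admissible, so the lower bounds continue to hold.
Hence, for bounded $S$, every rate in Table \ref{tbl} is also the minimax rate over all admissible noise.
For large $S$, the upper bounds increase by at most $\Octil(dn)$.

\section{Conclusion}

The cost of a linked convex constraint is the cost of testing it, and Gaussian noise is essentially the hardest case.
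Three questions remain.
First, for a fixed $\Gc$ and arbitrary star-convex action sets, our bounds can differ by a factor $\Octil(d)$. Theorem \ref{thm:geom} closes this gap only after passing to a neighbor.
Second, our lower bounds on the testing cost use a non-convex action set, and convex action sets may be easier.
Third, we have not addressed computation, and the optimal test for a general $\Gc$ may be hard to find.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{apx:upper}

\begin{proof}[Proof of Lemma \ref{lem:spanner}]
Work in the span of $K$.
Choose $s_1,\dots,s_{2q}\in K$ to maximize $\det V$, where $V=\sum_ls_ls_l^\top$.
Fix $x\in K$, and put $W=V+xx^\top$ and $h=x^\top V^{-1}x$.
The numbers $s^\top W^{-1}s$, for $s=s_1,\dots,s_{2q},x$, sum to $q$.
Removing $ss^\top$ from $W$ multiplies its determinant by $1-s^\top W^{-1}s$.
By maximality, $s=x$ therefore gives the smallest of these numbers.
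Hence $h/(1+h)=x^\top W^{-1}x\le q/(2q+1)$, and so $h\le1$.
The weights $w_l=s_l^\top V^{-1}x$ satisfy $x=\sum_lw_ls_l$ and $\|w\|^2=h$.
\end{proof}

Let $\mathcal E$ be the event that the following hold in every completed stage of every phase $j$:
\begin{itemize}
\item each tested pair $(i,\alpha)$ with $\alpha\le\zeta_i$ is accepted;
\item each accepted pair has $(1-\eps_j)\alpha\le\zeta_i$;
\item each $\hat v_i$ is within $b_j$ of the quantity $\alpha_i\theta^\top u_i$ that it estimates.
\end{itemize}
The actions and weights of a stage are fixed at its start.
Given the past, each test and each estimate thus fails with probability at most $\gamma$.
There are at most $T(k+1)(|Q|+1)$ of them, so $\mathcal E$ has probability at least $1-\delta$.
We first control the scalings.

\begin{lemma}\label{lem:scale}
On $\mathcal E$, we always have $\nu\le\alpha_i\le\zeta_i$.
If $\eps_j\le1/8$, then $\alpha_i\ge(1-2\eps_j)\zeta_i$ for all $i\in\Ic$ from the start of the last stage of phase $j$ onward.
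\end{lemma}
\begin{proof}
Initially $\alpha_i=\nu\le\zeta_i$, because $\|\nu Au_i\|\le r$.
The updates never decrease $\alpha_i$, and on $\mathcal E$ they preserve $\alpha_i\le\zeta_i$.
In a stage of phase $j$, the largest $\alpha\in Q$ with $\alpha\le\min\{2\alpha_i,\zeta_i\}$ is accepted.
Since $\eps_j\ge1/T$, the new scaling is at least
\[
(1-\eps_j)(1-1/T)\min\{2\alpha_i,\zeta_i\}\ge(1-2\eps_j)\min\{2\alpha_i,\zeta_i\}.
\]
If $\eps_j\le1/8$, each stage therefore either reaches $(1-2\eps_j)\zeta_i$ or multiplies $\alpha_i$ by at least $3/2$.
The latter cannot happen $H-1$ times, as $\nu(3/2)^{H-1}>1$.
\end{proof}

In particular, all actions are safe on $\mathcal E$.
Next we bound the regret of a single round.

\begin{lemma}\label{lem:round}
On $\mathcal E$, each round of phase $j+1$ has regret at most $16(\eps(2^j,\gamma)+b_j)+18/T$.
\end{lemma}
\begin{proof}
Let $v_*=\max_{0\le i\le k}v_i$.
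For a finite star-convex set, $v_*=\theta^\top x_*$.
In the general case, some net point $u_i$ has $|\theta^\top(u_i-x_*)|\le1/T$ and $\|A(u_i-x_*)\|\le r/T$.
Then $F(Au_i)\le1+1/T$, so $\zeta_i\ge1-1/T$ and $v_*\ge\theta^\top x_*-2/T$.

It remains to show that $v_*-\theta^\top x_t\le16(\eps_j+b_j)$.
This is trivial if $\eps_j>1/8$, since the left side is at most $2$.
If $\eps_j\le1/8$, Lemma \ref{lem:scale} gives $|\alpha_i\theta^\top u_i-v_i|\le2\eps_j$ from the last stage of phase $j$ onward.
So $|\hat v_i-v_i|\le2\eps_j+b_j$ at the elimination step.
The same holds at every earlier elimination, and hence a direction of value $v_*$ is never removed.
Every survivor of phase $j$ then has
\begin{equation}\label{eq:survive}
v_i\ge v_*-8\eps_j-4b_j .
\end{equation}
Each action of phase $j+1$ is $\alpha_iu_i$ for such an $i$, so $v_*-\theta^\top x_t\le10\eps_j+4b_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
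Work on $\mathcal E$, and let $J=\lfloor\log_2(T/d)\rfloor$.
For $j\le J$,
\begin{equation}\label{eq:phase}
d2^j\big(\eps(2^j,\gamma)+b_j\big)\le\Cc_\gamma(d,T)+6\sqrt{dTL}.
\end{equation}
Phase $0$ has at most $8dH$ rounds, each with regret at most $2$.
The terms $18/T$ in Lemma \ref{lem:round} sum to at most $18$.
Phase $j+1$ has at most $16dH2^j$ rounds.
So each of the phases $1,\dots,J+1$ contributes at most $CH$ times the right side of \eqref{eq:phase}.
There are at most $T\le2d2^J$ later rounds.
The bound in Lemma \ref{lem:round} is nonincreasing in $j$, so these rounds are covered by \eqref{eq:phase} with $j=J$.
Summing these contributions gives $R_T\le CB_T$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dep}]
At most $C\log T$ phases are started.
Phases $0,\dots,j$ are bounded as above, with $T_\Delta$ in place of $T$ in \eqref{eq:phase}.
Since $\Delta\le1$, we have $\eps_j\le1/8$.
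By \eqref{eq:survive}, only one direction survives phase $j$.
All later blocks thus have $8$ rounds, and the same argument applies to them with $d=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use the minimax theorem for tests, due to Le Cam and \citet{kraft}.

\begin{Fact}\label{fact:kraft}
Let $\mathcal P_0,\mathcal P_1$ be nonempty families of distributions with Lebesgue densities. Then
\[
\inf_\psi\Big(\sup_{P\in\mathcal P_0}\Eb_P(1-\psi)+\sup_{P\in\mathcal P_1}\Eb_P\psi\Big)=1-\inf\TV(P_0,P_1),
\]
where $P_0$ and $P_1$ range over finite mixtures of members of $\mathcal P_0$ and $\mathcal P_1$.
\end{Fact}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $1\le N\le T/d$ and $0<\eps<\eps(N)$.
No test for this $\eps$ has both error probabilities at most $1/3$.
By Fact \ref{fact:kraft}, there are priors $\pi_0$ on $\Gc\cap S\Bb$ and $\pi_1$ on $\{\mu\in S\Bb:(1-\eps)\mu\notin\Gc\}$ under which the laws of $\mu+Z/\sqrt N$ are within $7/10$ in total variation.
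By sufficiency, the same holds for $N$ independent samples with mean $\mu$ and covariance $I$.

Take $\theta=(1,\dots,1)$, so that $\alpha e_i$ has reward $\alpha$.
Give each direction $i$ a sequence of independent samples distributed as $Ae_i+Z$.
When $\alpha e_i$ is played, take the next sample $X$ of direction $i$ and return $\alpha X+\sqrt{1-\alpha^2}Z'$, with a fresh standard Gaussian $Z'$.
This has the correct law.
We count the action $0$ as a play of direction $1$.

\textbf{All directions are restricted:}
Draw the columns of $A$ independently from $\pi_1$.
Then every safe action has reward below $1-\eps$.
Let $m=\lceil dN/20\rceil\le T$.
There is a direction $i$ that is played more than $N$ times in the first $m$ rounds with probability at most $1/10$.
Indeed, if $d\le20$ then $m\le N$, and otherwise $m\le dN/10$ and Markov's inequality applies.
Let $E$ be the event that, in the first $m$ rounds, direction $i$ is played at most $N$ times and every action has reward below $1-\eps$.
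Since the algorithm is $\delta$-safe, $E$ has probability at least $8/10$.

\textbf{One direction is unrestricted:}
Now draw column $i$ from $\pi_0$ instead.
The event $E$ is determined by the first $N$ samples of direction $i$, together with independent randomness whose law has not changed.
So $E$ still has probability at least $1/10$.
The optimal reward is now $1$.
Thus no round has negative regret, and $R_T\ge m\eps$ on $E$.
The expected regret under this prior is at least $dN\eps/200$.
Let $\eps$ increase to $\eps(N)$ and maximize over $N$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
For the upper bound, run DTE with confidence $\min\{\delta,1/T\}$, so that the complement of $\mathcal E$ adds at most $2$ to the expected regret.
Let $m=\lceil18L\rceil$.
By Hoeffding's inequality, the majority of $m$ independent tests with error $1/3$ has error at most $e^{-m/18}\le\gamma$.
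By sufficiency, $\eps(mN,\gamma)\le\eps(N)$.
Treating $N<m$ and $N\ge m$ separately gives
\[
\Cc_\gamma(d,T)\le dm+2m\,\Cc(d,T).
\]
Here $L=\Octil(1)$ for finite star-convex sets and $L=\Octil(d)$ in general.

Given Theorem \ref{thm:lower}, it remains to show that $R^*_k\ge c\sqrt{dT}$.
Take the directions $e_1,\dots,e_d$, with $A=0$ and $\theta\in[0,1]^d$.
A play of $\alpha e_i$ can be simulated by a play of $e_i$, which earns at least as much.
So the lower bound $\sqrt{(d-1)T}/27$ for $d$-armed Gaussian bandits with means in $[0,1]$ applies \citep[Theorem 15.2]{book}.
\end{proof}

\section{Proof of Theorem \ref{thm:examples}}

By Corollary \ref{cor:minimax}, it suffices to estimate $\eps(N)$.
For lower bounds, we exhibit priors on the two hypotheses whose observations are at total variation distance below $1/3$.
This rules out a test with both errors at most $1/3$.
Between a point $\mu_0$ and a prior $\pi$, we use the standard bounds
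\begin{equation}\label{eq:chi}
\TV\le\tfrac12\sqrt{\chi^2},\qquad 1+\chi^2=\Eb_{\mu,\mu'\sim\pi}\exp\big(N\ip{\mu-\mu_0}{\mu'-\mu_0}\big),
\end{equation}
where $\mu$ and $\mu'$ are independent.

\textbf{The ball:}
Let $x=\|\mu\|$ and $s=2/\sqrt N+\sqrt{2n}/N$.
The statistic $\|\mu+Z/\sqrt N\|^2-n/N$ has mean $x^2$ and standard deviation at most $\max\{1,x\}s$.
Accept when it is at most $1+2s$.
If $x>1+2s$, then $x^2-1-2s\ge2sx$.
Chebyshev's inequality thus gives $\eps(N)\le2s$, and $\Cc(d,T)\le\min\{T,4\sqrt{dT}+3d\sqrt n\}$.

Conversely, take $\mu_0=0$ and let $\pi$ be uniform on $\{\pm2/\sqrt n\}^n$.
Then $1+\chi^2=\cosh(4N/n)^n\le e^{8N^2/n}$.
Hence $\eps(N)\ge1/2$ for $N\le\sqrt n/16$, and so $\sqrt{dT}+\Cc(d,T)\ge c\min\{T,d\sqrt n\}$.

\textbf{Upper bounds for the cones:}
From now on, constants may depend on $p$.
Let $m=n-1$, $f(\mu)=\mu_1+\|(\mu_2,\dots,\mu_n)\|_p$ and $b=\sqrt N(\mu_2,\dots,\mu_n)$.
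We observe $b+Z'$, where $Z'$ is standard Gaussian in $\Rb^m$.
If $(1-\eps)\mu\notin\Kc_p$, then $f(\mu)>1+\eps$.
So an estimate of $x=\|b\|_p$ with error at most $s\ge1$, with probability $5/6$, gives $\eps(N)\le Cs/\sqrt N$ for all $N$.
The estimate $\|b+Z'\|_p$ has error at most $\|Z'\|_p$, which gives $s=Cm^{1/p}$.

For even $p$, let $W=\sum_i\mathrm{He}_p(b_i+Z'_i)$, where $\mathrm{He}_p$ is the probabilists' Hermite polynomial.
Then $\Eb W=x^p$ and
\[
\mathrm{Var}\,W=\sum_i\sum_{l=1}^p\binom pl^2l!\,b_i^{2(p-l)}\le C(m+x^{2p-2}).
\]
So $|W-x^p|\le C(\sqrt m+x^{p-1})$ with probability $5/6$.
The error of the estimate $(W_+)^{1/p}$ is at most both $|W-x^p|^{1/p}$ and $|W-x^p|/x^{p-1}$.
Use the first bound if $x\le m^{1/(2p)}$ and the second otherwise.
This gives $s=Cm^{1/(2p)}$.

\textbf{Lower bounds for the cones:}
Let $N=\lfloor T/d\rfloor\ge n$.
If $f(\mu)\ge1+s$ with $s\le1$, then $(1-\eps)\mu\notin\Kc_p$ for all $\eps<s/2$.
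All the points below have norm at most $2$.

Let $l=\lfloor\sqrt m\rfloor$, and form $l$ disjoint groups of $l$ coordinates.
Let $b$ equal $1/2$ at one uniformly random coordinate of each group, and $0$ elsewhere.
Compare $\mu_0=e_1$ with $\mu=(1,b/\sqrt N)$.
In \eqref{eq:chi}, $1+\chi^2=(1+(e^{1/4}-1)/l)^l<4/3$.
Hence $\eps(N)\ge l^{1/p}/(4\sqrt N)$, which settles even $p$.

Now let $p$ not be an even integer.
We may assume that $n$ is large, since otherwise the term $\sqrt{dT}$ suffices.
By Bernstein's theorem on polynomial approximation of $|x|^p$ and duality \citep[see][]{lns}, for each $D\ge1$ there are laws $\rho_0,\rho_1$ on $[-1,1]$ with the same first $D$ moments and with $\int|x|^pd\rho_1-\int|x|^pd\rho_0\ge cD^{-p}$.
Let $g_0,g_1$ be their convolutions with the standard Gaussian density $\varphi$.
The Hermite expansion gives
\[
\int\frac{(g_1-g_0)^2}{\varphi}=\sum_{l>D}\frac{1}{l!}\Big(\int x^ld\rho_1-\int x^ld\rho_0\Big)^2\le\frac4{D!}.
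\]
Draw the coordinates of $b$ independently from $\rho_0$, or independently from $\rho_1$.
For $D=\lceil C\log n\rceil$, the two laws of $b+Z'$ are within $m/\sqrt{D!}\le1/10$ in total variation.

In each case, $\|b\|_p^p$ is within $5\sqrt m$ of its mean with probability at least $0.99$.
For large $n$, there are thus $0\le x_0<x_1\le m^{1/p}$ with $x_1^p-x_0^p\ge cmD^{-p}$ such that, with probability at least $0.99$, $\|b\|_p\le x_0$ under $\rho_0$ and $\|b\|_p\ge x_1$ under $\rho_1$.
The mean value theorem gives $x_1-x_0\ge cm^{1/p}D^{-p}$.
Take $\mu=(1-x_0/\sqrt N,\,b/\sqrt N)$ and condition each prior on its event.
The total variation distance is then at most $0.12$.
Hence $\eps(N)\ge cm^{1/p}D^{-p}/\sqrt N$.
\qed

\section{Proof of Theorem \ref{thm:geom}}

\subsection{Upper bound}

Let $h=\sqrt{2L/N}/r$, and accept when $F(\mu+Z/\sqrt N)\le1+\omega(N)+h$.
The mean of this statistic is at most $1+\omega(N)$ for $\mu\in\Gc$, and it is always at least $F(\mu)$ by Jensen's inequality.
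Also, $(1-\eps)\mu\notin\Gc$ implies $F(\mu)>1+\eps$.
Gaussian concentration for the Lipschitz function $F$ therefore gives
\begin{equation}\label{eq:plugin}
\eps_\Gc(N,\gamma)\le\omega(N)+3\sqrt{L/N}/r.
\end{equation}
For a neighbor $\Gc'$, the inclusion $(1-\eps)\mu\in\Gc$ implies $(1-\omega_T/2)(1-\eps)\mu\in\Gc'$.
The same test thus shows that $\eps_{\Gc'}(N,\gamma)$ exceeds the right side of \eqref{eq:plugin} by at most $\omega_T/2$.

Next, we show that $N\omega(N)$ is almost increasing.
Let $F_1=\max\{1,F\}$.
Any $z$ equals $F_1(z)\mu$ for some $\mu\in\Gc$, and sublinearity gives $F_1(z+y)\le F_1(z)-1+F_1(\mu+y)$.
Hence $\Eb F_1(z+Z/\sqrt N)\le F_1(z)+\omega(N)$ for all $z$ and $N$.
Writing $Z/\sqrt N$ as a sum of $l$ independent copies of $Z/\sqrt{lN}$, we get $\omega(N)\le l\,\omega(lN)$.
By Jensen's inequality, $\omega$ is nonincreasing.
The choice $l=\lceil N'/N\rceil$ now gives $N\omega(N)\le2N'\omega(N')$ for $N\le N'$.

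The testing cost of $\Gc'$ is never more than $T$, and it follows that it is at most $3T\omega_T+3\sqrt{dTL}/r$.
Since $\Gc'\supseteq(r/2)\Bb$ and $L=\Octil(d)$, Theorem \ref{thm:upper} proves part (a).

\subsection{A neighbor that is hard to test}

We use two standard results \citep[Chapter 8]{vershynin}.
Let $V\subseteq\Rb^n$ be compact, let $w=\Eb\max_{v\in V}\ip vZ$, and let $\mathcal N(s)$ be the number of balls of radius $s$ needed to cover $V$.

\begin{Fact}[Dudley]\label{fact:dudley}
$w\le C\int_0^{\infty}\sqrt{\log\mathcal N(s)}\,ds$.
\end{Fact}

\begin{Fact}[Talagrand]\label{fact:talagrand}
If $\Eb e^{\ip uY}\le e^{\sigma^2\|u\|^2/2}$ for all $u$, then $\Eb\max_{v\in V}\ip vY\le C\sigma w$.
\end{Fact}

Put $N=\lfloor T/d\rfloor$, $\sigma=N^{-1/2}$ and $\ell=1+\log n$.

\begin{lemma}\label{lem:neighbor}
There is a universal constant $C_0$ such that, if $r\Bb\subseteq\Gc\subseteq S\Bb$ and $\omega_T\ge C_0\ell\sigma/r$, then some neighbor $\Gc'$ has $\eps_{\Gc'}(N)\ge c\,\omega_T/\ell$.
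\end{lemma}

\begin{proof}
We take $C_0$ large enough for each step below.
Let $a=\omega_T/16$, so that $\sigma/r\le a\le1/16$.
The polar set $\Gc^\circ$ lies in $r^{-1}\Bb$, and $F(z)=\max_{v\in\Gc^\circ}\ip vz$.

\textbf{Almost supporting directions:}
The function maximized in Definition \ref{def:excess} is convex.
Its maximum over the compact set $\Gc$ is therefore attained at some $\mu$ with $F(\mu)=1$.
Choose $v_0\in\Gc^\circ$ with $\ip{v_0}\mu=1$, and define
\[
V=\{v\in\Gc^\circ:\ip v\mu\ge1-a\},\qquad h(y)=\max_{v\in V}\ip{v-v_0}y,\qquad w=\Eb h(Z).
\]
We claim that
\begin{equation}\label{eq:local}
h(y)\le a\quad\Longrightarrow\quad F(\mu+y)\le1+\ip{v_0}y+a.
\end{equation}
For $v\in V$, this bound on $\ip v{\mu+y}$ is immediate.
Otherwise $\ip v\mu=1-a'$ with $a'>a$, and $v_0+(a/a')(v-v_0)\in V$.
Then $\ip{v-v_0}y\le a'$, so $\ip v{\mu+y}\le1+\ip{v_0}y$.
This proves \eqref{eq:local}.

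Suppose that $\sigma w\le a/4$.
By Markov's inequality, $h(\sigma Z)\le a$ and $\ip{v_0}Z\le0$ hold together with probability at least $1/4$.
On this event, $(F(\mu+\sigma Z)-1)_+\le a$.
By the Gaussian Poincar\'e inequality, this variable has standard deviation at most $\sigma/r$.
Chebyshev's inequality bounds its mean by $a+2\sigma/r<\omega_T$, a contradiction.
Hence
\begin{equation}\label{eq:wlarge}
w>\frac a{4\sigma}\ge\frac{C_0\ell}{64r}.
\end{equation}

\textbf{A local packing:}
Let $m(s)$ be the logarithm of the largest size of an $s$-separated subset of $V$ that lies in a ball of radius $2s$.
Let $\Lambda=\sup_ss\sqrt{m(s)}$, which is finite.
Refining covers one scale at a time gives $\log\mathcal N(s)\le\sum_{i\ge0}m(2^is)\le2\Lambda^2/s^2$.
We use this bound for $1/(rn)\le s\le1/r$, and the volume bound $\log\mathcal N(s)\le n\log(3/(rs))$ for smaller $s$.
Fact \ref{fact:dudley} then gives $w\le C/r+C\Lambda\ell$.
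By \eqref{eq:wlarge}, there is thus an $s$-separated set $P\subseteq V$ of diameter at most $4s$ for which $m=\log|P|$ satisfies
\begin{equation}\label{eq:pack}
s\sqrt m\ge cw/\ell\ge cC_0/(64r).
\end{equation}
In particular, $1/(rs)\le\sqrt m$.
Since $s\le2/r$, we can also make $m$ exceed any given constant by increasing $C_0$.

\textbf{A subgaussian distribution on the packing:}
This step adapts a computation for Gaussian measures on lattices \citep{banaszczyk}.
Let $\beta=m/(32s^2)$, and let $\bar v$ maximize $\Xi(x)=\sum_{v\in P}e^{-\beta\|v-x\|^2}$ over $\Rb^n$.
Define the distribution $\pi(v)=e^{-\beta\|v-\bar v\|^2}/\Xi(\bar v)$ on $P$.
By stationarity, $\bar v$ is the mean of $\pi$.
So $\|v-\bar v\|\le4s$ on $P$, which gives $\Xi(\bar v)\ge e^{m/2}$ and $\pi(v)\le e^{-m/2}$.
For every $x$,
\[
\Eb_\pi e^{2\beta\ip x{v-\bar v}}=e^{\beta\|x\|^2}\,\Xi(\bar v+x)/\Xi(\bar v)\le e^{\beta\|x\|^2}.
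\]
Let $\sigma_1=a/(4w)<\sigma$, let $\kappa\le1/4$ be a small universal constant, and set
\[
t=\frac{\kappa\sigma_1\sqrt m}{4s},\qquad y_v=t(v-\bar v).
\]
Then $\|y_v\|\le\kappa\sigma\sqrt m$ and $\Eb_\pi e^{\ip u{y_v}}\le e^{\kappa^2\sigma_1^2\|u\|^2/2}$.
Fact \ref{fact:talagrand} gives $\Eb_\pi h(\pm y_v)\le C\kappa a$.
Also, $\Eb_\pi|\ip{v_0}{y_v}|\le\kappa\sigma/r\le\kappa a$.
Call $v$ \emph{good} if $h(y_v)$, $h(-y_v)$ and $|\ip{v_0}{y_v}|$ are all at most $a$.
For small $\kappa$, the good points have $\pi$-mass at least $1/2$, so there are at least $e^{m/2}/2$ of them.

On $P$, the values $\|v\|^2$ lie in an interval of length $8s/r$.
This interval is covered by at most $17\sqrt m$ intervals of length $s^2/2$.
As $m$ is large, there is a set $P'$ of good points, of even size $K\ge e^{m/4}$, on which $\|v\|^2$ varies by at most $s^2/2$.

\textbf{The neighbor:}
For $v\in P'$, let $\mu_v=(\mu+y_v)/(1+2a)$.
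By \eqref{eq:local}, $\mu_v\in\Gc\subseteq S\Bb$.
For distinct $v,v'\in P'$,
\begin{equation}\label{eq:sep}
\ip v{\mu_v-\mu_{v'}}=\frac{t\,(\|v-v'\|^2+\|v\|^2-\|v'\|^2)}{2(1+2a)}\ge g,\qquad\text{where } g=\frac{ts^2}5 .
\end{equation}
By \eqref{eq:pack}, $g=\kappa as\sqrt m/(80w)\ge c\,\omega_T/\ell$.
For a partition of $P'$ into halves $P_0$ and $P_1$, define
\[
\Gc'=\{z\in\Gc:\ip vz\le\ip v{\mu_v}-g\ \text{ for all }v\in P_1\}.
\]
By \eqref{eq:sep}, $\mu_v\in\Gc'$ for $v\in P_0$.
For $v\in P_1$ and $\eps<g$, we have $(1-\eps)\mu_v\notin\Gc'$, because $\ip v{\mu_v}\le1$.
To see that $\Gc'$ is a neighbor, take $v\in P_1$ and $v'\in P_0$.
Since $v'$ is good, $\ip v{y_{v'}}\ge-2a$.
Therefore
\[
\ip v{\mu_v}-g\ge\ip v{\mu_{v'}}\ge\frac{1-3a}{1+2a}\ge1-\omega_T/2 .
\]
As $v\in\Gc^\circ$, each new half-space contains $(1-\omega_T/2)\Gc$.

\textbf{Choosing the partition:}
We use a random selection argument of the kind used for channel resolvability \citep{hanverdu}.
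Let $f_v$ and $f$ be the Gaussian densities with covariance $\sigma^2I$ and means $\mu_v$ and $\mu/(1+2a)$.
Then $\int f_v^2/f\le e^{\|y_v\|^2/\sigma^2}\le e^{m/16}$.
Split $P'$ into pairs $(v_l,v'_l)$, and send one member of each pair to $P_1$ according to independent fair signs $\chi_l$.
The total variation distance between the uniform mixtures over $P_0$ and $P_1$ is $K^{-1}\int|\sum_l\chi_l(f_{v_l}-f_{v'_l})|$.
By the Cauchy--Schwarz inequality, its expectation is at most
\[
\frac1K\Big(\sum_l\int\frac{(f_{v_l}-f_{v'_l})^2}f\Big)^{1/2}\le\frac1K\Big(\sum_{v\in P'}\int\frac{f_v^2}f\Big)^{1/2}\le e^{m/32-m/8}<\frac13 .
\]
For some partition, no test therefore has both errors at most $1/3$ when $\eps<g$.
That is, $\eps_{\Gc'}(N)\ge g$.
\end{proof}

\subsection{Lower bound}

We first show that $R^*_\infty(\Gc)\ge cd\sqrt T/r$.
Let $\rho=(d-1)/\sqrt{48T}\le r/2$.
For the linear bandit on the unit ball of $\Rb^{d-1}$ with standard Gaussian noise, every algorithm has expected regret at least $\rho T/4$ for some parameter $\vartheta$ of norm $\rho$ \citep[Theorem 24.2]{book}.
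Since $r$ is maximal, there is a unit vector $z$ with $F(z)=1/r$.
Let $\Xc=\{\alpha(1,u):\alpha\in[0,1],\ \|u\|\le1\}$.
For $x=\alpha(1,u)$, put
\[
\theta^\top x=\alpha,\qquad Ax=\alpha(r+\rho-\vartheta^\top u)z .
\]
Then $\|Ax\|\le2r\le S$.
The optimal reward is $1$, so no round has negative regret.
A safe action has regret $1-\alpha\ge(\rho-\vartheta^\top u)/(2r)$.

The feedback at $x$ can be simulated from a noisy value of $\vartheta^\top u$.
A $\delta$-safe algorithm thus yields an algorithm for the linear bandit, whose regret is $\sum_t(\rho-\vartheta^\top u_t)\le2\rho T$.
For a suitable $\vartheta$, we conclude that
\[
\Eb R_T\ge\frac1{2r}\Big(\frac{\rho T}4-2\delta\rho T\Big)\ge\frac{\rho T}{40r}\ge\frac{cd\sqrt T}r .
\]

If $\omega_T<C_0\ell\sigma/r$, then $T\omega_T/\ell\le C\sqrt{dT}/r$, and part (b) holds with $\Gc'=\Gc$.
Otherwise, Lemma \ref{lem:neighbor} and Theorem \ref{thm:lower} give a neighbor with minimax regret at least $cT\omega_T/\ell$.
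The harder of this neighbor and $\Gc$ satisfies part (b).
\qed

\begin{proof}[Proof of Corollary \ref{cor:worst}]
The upper bound follows from part (a) and \eqref{eq:width}.
For the lower bound, apply part (b) to $\Gc=\{z:|z_1|+\|(z_2,\dots,z_n)\|\le\sqrt2r\}$, whose inradius is $r$.
The point $\mu=\sqrt2re_1$ shows that $\omega(N)\ge c\sqrt{n/N}/r$.
Since $T\ge dn/r^2$, this gives $T\omega_T\ge c\sqrt{ndT}/r$.
\end{proof}

\section{Proof of Theorem \ref{thm:transfer}}

Write $(M)_l=M(M-1)\cdots(M-l+1)$.
For a polynomial $p$ on $\Rb^n$ of degree at most $D\le M$, define
\[
U_p=\sum_{l=0}^D\frac1{(M)_l}\sum_{1\le t_1<\dots<t_l\le M}\ip{\nabla^lp(0)}{X_{t_1}\otimes\dots\otimes X_{t_l}}.
\]
This is the polar form of $p$ \citep{ramshaw}.
It is the unique function of $X_1,\dots,X_M$ that is symmetric, is affine in each argument, and equals $p(x)$ when all arguments equal $x$.
By uniqueness, the same formula holds for any $\mu$ with $\nabla^lp(\mu)$ and $X_t-\mu$ in place of $\nabla^lp(0)$ and $X_t$.

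\begin{lemma}\label{lem:moment}
If $X_t=\mu+\eta_t$ with admissible noise, then
\[
\Eb U_p^2\le\sum_{l=0}^D\frac{\|\nabla^lp(\mu)\|^2}{l!\,(M)_l}.
\]
\end{lemma}
\begin{proof}
Let $W_l^0=\nabla^lp(\mu)/(M)_l$ for $l\le D$, and $W^0_l=0$ for $l>D$.
Define
\[
W_l^t=W_l^{t-1}+W_{l+1}^{t-1}[\eta_t],
\]
where $W[\eta]$ is the contraction of the last index of $W$ with $\eta$.
By induction, $W_l^t$ is the sum over all $J\subseteq\{1,\dots,t\}$ of $W^0_{l+|J|}$ contracted with the vectors $(\eta_s)_{s\in J}$.
In particular, $W_0^M=U_p$.
The tensors $W^{t-1}_l$ are determined by the past.
Given the past, $\eta_t$ has mean zero and covariance at most $I$, so
\[
\Eb\|W_l^t\|^2\le\Eb\|W_l^{t-1}\|^2+\Eb\|W_{l+1}^{t-1}\|^2 .
\]
Iterating with Pascal's rule gives $\Eb U_p^2\le\sum_l\binom Ml\|W_l^0\|^2$, which is the claim.
\end{proof}

The next lemma is the transfer principle for bounded means.

\begin{lemma}\label{lem:transfer}
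Let $\psi$ be a test, let $R\ge0$, and let $\lambda,\tau\in(0,1]$. Put
\[
D=\Big\lceil\frac{16NR^2}{\lambda^2}+\frac8\lambda\log\frac8{\lambda\tau}\Big\rceil,\qquad M=\lceil(1+\lambda)N\rceil+D.
\]
There is a statistic $U$ of $X_1,\dots,X_M$ such that, for all $\|\mu\|\le R$, all admissible noise and all $b\in\Rb$,
\[
\big(\Eb(U-b)^2\big)^{1/2}\le\big(\Eb(\psi(\mu+Z/\sqrt N)-b)^2\big)^{1/2}+\tau .
\]
\end{lemma}
\begin{proof}
The function $\phi(\mu)=\Eb\psi(\mu+Z/\sqrt N)$ is entire.
For a smooth function $f$ and $s>0$, let
\[
|f|_{\mu,s}^2=\sum_{l\ge0}\frac{s^l\,\|\nabla^lf(\mu)\|^2}{l!\,N^l}.
\]
For a multi-index $\alpha$, differentiating the Gaussian density gives
$\Eb[\psi(\mu+Z/\sqrt N)\mathrm{He}_\alpha(Z)]=N^{-|\alpha|/2}\partial^\alpha\phi(\mu)$.
Parseval's identity for Hermite polynomials therefore reads
\begin{equation}\label{eq:parseval}
\Eb(\psi(\mu+Z/\sqrt N)-b)^2=|\phi-b|^2_{\mu,1}.
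\end{equation}
With $\mu=0$ and $b=0$, it shows that $\|\nabla^m\phi(0)\|^2\le m!N^m$ for all $m$.

Let $\phi_m(x)=\ip{\nabla^m\phi(0)}{x^{\otimes m}}/m!$ and $p=\sum_{m\le D}\phi_m$.
We take $U=U_p$.
Put $a=\lambda/4$ and $s=1-2a$.
For $\|\mu\|\le R$ and $l\le m$, we have $\|\nabla^l\phi_m(\mu)\|\le\|\nabla^m\phi(0)\|R^{m-l}/(m-l)!$.
Using $x^i/i!\le a^ie^{x/a}$, we get
\[
|\phi_m|^2_{\mu,s}\le\sum_{l=0}^m\binom mls^l\frac{(NR^2)^{m-l}}{(m-l)!}\le e^{NR^2/a}(s+a)^m=e^{NR^2/a}(1-a)^m .
\]
By the triangle inequality and the choice of $D$,
\[
|\phi-p|_{\mu,s}\le\sum_{m>D}|\phi_m|_{\mu,s}\le\frac2a\exp\Big(\frac{NR^2}{2a}-\frac{aD}2\Big)\le\tau .
\]
Since $1/s\le1+\lambda$, we have $(M)_l\ge(M-D)^l\ge(N/s)^l$ for $l\le D$.
Applying Lemma \ref{lem:moment} to $p-b$ now gives
\[
\big(\Eb(U-b)^2\big)^{1/2}\le|p-b|_{\mu,s}\le|\phi-b|_{\mu,1}+\tau,
\]
and \eqref{eq:parseval} completes the proof.
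\end{proof}

To remove the bound on the mean, we first locate it roughly with the usual median of means.

\begin{lemma}\label{lem:mom}
Split $Kg$ scalar observations with admissible noise into $K$ consecutive groups of size $g$.
With probability at least $1-e^{-K/8}$, the median of the group averages is within $2/\sqrt g$ of the mean.
\end{lemma}
\begin{proof}
Given the earlier groups, an average errs by more than $2/\sqrt g$ with probability at most $1/4$, by Chebyshev's inequality.
By the Azuma--Hoeffding inequality, half or more of the averages do so with probability at most $e^{-K/8}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Suppose first that $NS^2\le n$.
Apply Lemma \ref{lem:transfer} with $R=S$ and $\tau=\sqrt\gamma$, and accept when $U\ge1/2$.
Take $b=1$ if $\mu\in K_0$, and $b=0$ if $\mu\in K_1$.
Since $0\le\psi\le1$, we have $\Eb(\psi(\mu+Z/\sqrt N)-b)^2\le\gamma$.
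Hence $\Eb(U-b)^2\le4\gamma$, and the error probability is at most $16\gamma$.
The number $M$ of observations satisfies the stated bound.

Otherwise, let $K=\lceil8\log(5^n/\gamma)\rceil$ and $g=\lceil\lambda N/(2K)\rceil$.
Use the first $Kg\le\lambda N/2+K$ observations to apply Lemma \ref{lem:mom} along each vector of a $(1/2)$-net of the unit sphere, of size at most $5^n$.
Choose $\hat\mu$ whose inner product with each net vector is within $2/\sqrt g$ of the corresponding median, or $\hat\mu=0$ if there is no such point.
With probability at least $1-\gamma$, the mean $\mu$ is such a point, and then $\|\hat\mu-\mu\|\le R$ for $R=8/\sqrt g$.
Note that $NR^2\le128K/\lambda$.

Conditionally on these observations, the remaining noise is still admissible.
Apply Lemma \ref{lem:transfer}, with parameters $\lambda/2$ and $\tau=\sqrt\gamma$, to the test $\psi(\hat\mu+\cdot)$ and the observations $X_t-\hat\mu$.
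As before, accept when $U\ge1/2$.
The error probability is at most $17\gamma$, and the total number of observations is at most $(1+\lambda)N+CK/\lambda^3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:any}]
Within a stage, the weights $c_t$ are fixed and the blocks are consecutive.
The noise in the simulated observations is therefore admissible, and we add no Gaussian noise to it.
In each stage of phase $j$, play $\lceil C(2^j+\min\{n,S^22^j\}+L)\rceil$ blocks.
Replace $\psi_j$ by the test of Theorem \ref{thm:transfer} with $\lambda=1$.
Compute $\hat v_i$ by Lemma \ref{lem:mom} with $K=\lceil8L\rceil$ and $g=\lceil2^j/K\rceil$, so that $2/\sqrt g\le b_j$.
Each test and each estimate now fails with probability at most $17\gamma$.
So $\mathcal E$ still has probability at least $1-\delta$, and Lemmas \ref{lem:scale} and \ref{lem:round} are unchanged.

In the proof of Theorem \ref{thm:upper}, only the lengths of the phases $0,\dots,J+1$ need to be updated.
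Bounding the minimum by $S^22^j$ multiplies their regret by at most $C(1+S^2)$, apart from the term $L$.
Bounding it by $n$ instead, and charging $2$ for each extra round, adds at most $CdnH\log T$.
In either case, the term $L$ adds at most $CdLH\log T$.
This is at most $CB_T$ when $dL\le T$.
When $dL>T$, we have $R_T\le2T\le CB_T$ directly.
\end{proof}

\end{document}
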